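# The number of multi-context principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) explains all the variance in $n+1$ samples of $p$ variables with $\min(n,p)$ components. Multi-context PCA (MCPCA) explains $k$ covariance matrices with shared components and non-negative loadings. We ask how many components it needs. For even $k$ and $n<p$, the answer is exactly $k\min(n,p/2)$, for almost all data. The largest possible number is $kp/2$ for even $k$, but $2p-1$ for three contexts. For Gaussian data, $(1-o(1))kp/2$ components remain necessary while $p/2\le n\ll p^2/\log(kp)$, whatever the population covariances. When polynomially many contexts have the same distribution, we find the number at every sample size: it is $\min\{kn,\,kp,\,p^2e^{p^2/4n}\}$, up to a factor $p^{o(1)}$. With loadings of either sign, $p(p+1)/2$ components always suffice, so non-negativity can raise the rank by an unbounded factor.

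## 1. Introduction

A scree plot has a known length. For generic data with $n+1$ samples of $p$ variables, the variance unexplained by PCA reaches zero after $\min(n,p)$ components. This number sets the scale against which a rank is called low.

Wang, Bhate, Pereira, Kileel, Figlerowicz and Seigal [1] extended PCA to data from $k$ contexts. Their model, MCPCA, writes the covariance matrix of context $i$ as $AB_iA^{\mathsf T}$. The $r$ columns of $A$ are the multi-context principal components (MCPCs), and the diagonal matrix $B_i$ holds their non-negative context loadings. The model is defined for every $r$, and the theory in [1] treats $r\le p$. We ask how large $r$ must be before no variance is left unexplained.

Two lines of work are close to this question. The first is on tensors with symmetric slices, where loadings may have either sign [2, 3, 4]. There $p(p+1)/2$ components suffice for any number of contexts. The second is the work of Glaudo, Kravitz and Lowen on the fewest vectors that generate several flags of subspaces [5]. Neither determines the rank in MCPCA, and we know of no earlier determination of its maximum or of its value on sample covariance matrices.

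We show that the rank has three phases. It first grows linearly with the sample size. It stops at $n=p/2$, half of the value at which PCA stops, and stays on a plateau of height $kp/2$. If the contexts are numerous and identically distributed, it eventually falls. This happens only when the sample size per context is nearly quadratic in $p$, long after each covariance matrix can be estimated consistently.

## 2. Results

### 2.1. A rank for multi-context data

Let $T=(S_1,\dots,S_k)$ be a tuple of $p\times p$ covariance matrices. Its *MCPCA rank*, $\operatorname{rank}_+(T)$, is the least $r$ such that

$$S_i=\sum_{j=1}^r b_{ij}\,\mathbf a_j\mathbf a_j^{\mathsf T}\quad\text{for } i=1,\dots,k,\qquad\text{with all } b_{ij}\ge0. \tag{1}$$

We study sample covariance matrices formed from $n+1$ samples in each context, so that $n$ degrees of freedom remain after mean-centering. The table summarizes the results for even $k$.

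| Sample size | Data | MCPCA rank | Theorem |
|---|---|---|---|
| $n\le p/2$ | almost all | $kn$ | SI-2.1 |
| $p/2\le n<p$ | almost all | $kp/2$ | SI-2.1 |
| $p\le n\ll p^2/\log(kp)$ | Gaussian, any positive definite covariances | $(1-o(1))\,kp/2$ | SI-4.1 |
| any $n\ge p$ | Gaussian, equal covariances, $k\le p^{O(1)}$ | $p^{o(1)}\min\{kp,\ p^2e^{p^2/4n}\}$ | SI-5.1 |

### 2.2. The rank saturates at half the number of variables

Two covariance matrices can always be fitted with $p$ components. Splitting an even number of contexts into pairs therefore gives a fit of rank $kp/2$. We prove that, for $p/2\le n<p$, almost no dataset has a fit with even one component fewer. In particular, $kp/2$ is the maximal rank.

When $p/2<n\le p-2$, we also describe the minimal fits. Each has at least $k(n-p/2)$ components that appear in exactly two contexts, and none that appears in three or more. The data do not determine which contexts share components, since every pairing gives a minimal fit.

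### 2.3. Three contexts can cost almost as much as four

The even case suggests a maximal rank of $\lceil 3p/2\rceil$ for three contexts. The true value is $2p-1$, one less than for four contexts (Theorem SI-2.2). It is attained on an open set of datasets. The proof counts positive eigenvalues of a symmetric matrix built from $T$.

### 2.4. The plateau persists to nearly quadratic sample size

Once $n\ge p$, the sample covariance matrices are invertible, and every direction may be used in every context. Nevertheless, pairing remains asymptotically optimal while $n\log(kp)=o(p^2)$. This holds even if the population covariances have MCPCA rank $p$. For $n>p$, the lower bound also applies to every approximate fit whose error is small compared with the sampling error (Theorem SI-4.1).

### 2.5. A threshold for identical contexts

Suppose all contexts have the same Gaussian distribution. Let $k=p^\kappa$ with $\kappa>1$, and let $n=\theta p^2/\log p$. Theorem SI-5.1 gives

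$$\frac{\log\operatorname{rank}_+(T)}{\log p}\ \longrightarrow\ \min\Big\{\kappa+1,\ 2+\frac1{4\theta}\Big\}\quad\text{in probability}.$$

The exponent starts to decrease at

$$n=\frac{p^2}{4\log(k/p)}.$$

Beyond this point, components chosen before seeing the data are optimal up to a factor $p^{o(1)}$. The threshold also shows that the range of sample sizes in Section 2.4 has the correct order.

## 3. Discussion

The loadings in MCPCA are non-negative because they are variances. Our results measure the cost of this constraint. The Perturb-seq analysis in [1] has $p=100$ and $k=1872$. In that format, signed loadings never need more than $5050$ components, while the maximal MCPCA rank is $93{,}600$.

The results concern overcomplete fits, and do not conflict with the identifiability for $r\le p$ proved in [1]. They show that, at the rank where the data are fitted exactly, shared components are not evidence that two contexts are related.

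Some cases remain open. For odd $k\ge5$ and $p\ge4$, we locate the maximal rank only between $\lceil kp/2\rceil$ and $(k+1)p/2-1$. Proposition SI-2.5 shows that our method for three contexts cannot close this gap for $k\ge9$. We also do not treat unequal sample sizes, or determine the factor $p^{o(1)}$ in Theorem SI-5.1.

## 4. Methods

### 4.1. Sampling model and notation

In the *Gaussian model*, context $i$ has $n+1$ samples from $\mathcal N(\mu_i,\Sigma_i)$, with $\Sigma_i$ positive definite and all samples independent. Then $n\Sigma_i^{-1/2}S_i\Sigma_i^{-1/2}$ has the law of the Wishart matrix $W=G^{\mathsf T}G$, where $G\in\mathbb R^{n\times p}$ is standard Gaussian.

We write $D=\binom{p+1}2$ and $\langle X,Y\rangle=\operatorname{tr}(XY)$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The letter $C$ denotes absolute constants.

### 4.2. Results used in the proofs

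**(M1) Sign patterns** [17, 18]. A list of $s\ge d$ real polynomials of degree at most $\Delta$ in $d$ variables takes at most $(8e\Delta s/d)^d$ sign vectors in $\{-,0,+\}^s$.

**(M2) Epsilon-nets** [19, 20]. Let $\mu$ be a probability measure on $\mathbb R^p$ and let $0<\epsilon\le1/2$. The sets $H_Q=\{\mathbf a:\mathbf a^{\mathsf T}Q\mathbf a<0\}$, for symmetric $Q$, form a class of VC dimension at most $D$. Hence some set of at most $C(D/\epsilon)\log(1/\epsilon)$ points meets every $H_Q$ with $\mu(H_Q)\ge\epsilon$.

**(M3) The Wishart density** [24]. Let $n\ge p$ and $\nu=(n-p-1)/2$. The upper triangular entries of $W$ have density

$$f(W)=\frac{\det(W)^\nu e^{-\operatorname{tr}W/2}}{2^{np/2}\,\pi^{p(p-1)/4}\prod_t\Gamma(\nu+t+1)}$$

on the positive definite matrices, where $t$ runs over $0,\frac12,1,\dots,\frac{p-1}2$.

**(M4) Concentration** [25, 26]. For $n\ge p$, we have $\|W/n-I\|_2\le C\sqrt{p/n}$ with probability at least $1-2e^{-p}$. For $0<t<1$, we have $\mathbb P(|\chi^2_d/d-1|>t)\le2e^{-dt^2/8}$.

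---

## SI-1. Details of the MCPCA rank

**Definition SI-1.1.** Let $T=(S_1,\dots,S_k)$ be real positive semidefinite $p\times p$ matrices. A *decomposition* of $T$ is an expression (1) with unit vectors $\mathbf a_j$. Component $j$ *appears* in context $i$ if $b_{ij}>0$. The *MCPCA rank* is the least number of components in a decomposition.

Norms can be absorbed into the loadings, so we normalize the $\mathbf a_j$ only when convenient.

**Proposition SI-1.2.** *Replacing every $S_i$ by $PS_iP^{\mathsf T}$ does not increase the MCPCA rank, and preserves it if $P$ is invertible. The set of tuples of MCPCA rank at most $r$ is closed.*

*Proof.* For the first statement, replace $\mathbf a_j$ by $P\mathbf a_j$. For the second, we argue as in [11]. Since $\sum_jb_{ij}=\operatorname{tr}S_i$, the parameters stay bounded along a convergent sequence of tuples. A subsequence of them converges to a decomposition of the limit. ∎

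**Proposition SI-1.3.** *We have $\operatorname{rank}_+(T)\le kp/2$ for even $k$, and $\operatorname{rank}_+(T)\le(k+1)p/2-1$ for odd $k\ge3$.*

*Proof.* The case $k=2$ is classical. Write $S_1+S_2=PP^{\mathsf T}$, where $P$ has independent columns. Then $S_1=PEP^{\mathsf T}$ with $0\preceq E\preceq I$. Diagonalize $E=O\Lambda O^{\mathsf T}$ and set $A=PO$. This gives $S_1=A\Lambda A^{\mathsf T}$ and $S_2=A(I-\Lambda)A^{\mathsf T}$. Pairing the contexts proves the even case.

For odd $k$, pair the first $k-1$ contexts. If $S_k$ is singular, or no component has yet been used, add the eigenvectors of $S_k$ with non-zero eigenvalue. Otherwise let $\mathbf a$ be a component already used. The matrix $S_k-\mathbf a\mathbf a^{\mathsf T}/(\mathbf a^{\mathsf T}S_k^{-1}\mathbf a)$ is positive semidefinite of rank $p-1$, so $p-1$ further components suffice. ∎

## SI-2. Exact ranks

We find the rank of generic singular sample covariance matrices, and then turn to the maximal rank.

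### SI-2.1. Generic data

**Theorem SI-2.1.** *Let $1\le n<p$. For Lebesgue almost all data matrices $X_1,\dots,X_k\in\mathbb R^{(n+1)\times p}$, the tuple $T$ of sample covariance matrices satisfies*

$$\operatorname{rank}_+(T)\ge k\min(n,p/2),$$

*with equality if $k$ is even or $n\le p/2$. If $k$ is even and $p/2<n\le p-2$, then in every minimal decomposition each component appears in at most two contexts, and at least $k(n-p/2)$ components appear in two.*

*Proof.* The standard Gaussian measure has the same null sets as Lebesgue measure. We may therefore take $nS_i=G_i^{\mathsf T}G_i$, with independent standard Gaussian $G_i\in\mathbb R^{n\times p}$. Write $G_i=(G_iG_i^{\mathsf T})^{1/2}U_i$. The matrix $U_i$ is uniform among matrices with orthonormal rows, and is independent of $G_iG_i^{\mathsf T}$.

Condition on the $U_i$. This fixes the column space $V_i$ of each $S_i$. By (M3), applied to $G_iG_i^{\mathsf T}$, the conditional law of $T$ has a density on $\prod_i\operatorname{Sym}^2V_i$, a space of dimension $k\binom{n+1}2$. With $c=p-n$, almost surely

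$$\dim\bigcap_{i\in I}V_i=\max(p-c|I|,\,0)\quad\text{for all non-empty } I\subseteq[k].$$

If component $j$ appears in context $i$, then $b_{ij}\mathbf a_j\mathbf a_j^{\mathsf T}\preceq S_i$, so $\mathbf a_j\in V_i$.

Suppose $n\le p/2$. No component can appear in two contexts, and each context needs $n$ components. Hence the rank is $kn$.

Now suppose $w:=2n-p>0$. Take a decomposition with $r\le kp$ components, each appearing in some context. Let $I_j$ be the set of contexts in which component $j$ appears, and call $(I_1,\dots,I_r)$ the *type* of the decomposition. Let $t_i$ count the components that appear only in context $i$, and put $u_i=\max(n-t_i,0)$. Let $s$ count the remaining components, which we call shared.

The tuples with a decomposition of a given type form a semialgebraic set, whose dimension we now bound. The components that appear only in context $i$ sum to an element of $\operatorname{Sym}^2V_i$ of rank at most $t_i$. Such elements form a set of dimension $\binom{n+1}2-\binom{u_i+1}2$. A shared component is specified by a line in $\bigcap_{i\in I_j}V_i$ and $|I_j|$ loadings. Its number of parameters is

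$$(p-c|I_j|-1)+|I_j|=w+1-(c-1)(|I_j|-2).$$

There are finitely many types, and those that give less than full dimension have probability zero. Hence, almost surely, every such decomposition satisfies

$$\sum_{i=1}^k\binom{u_i+1}2\le s(w+1)-(c-1)\sum_{j\text{ shared}}(|I_j|-2). \tag{2}$$

For every integer $u\ge0$,

$$\binom{u+1}2-(w+1)\Big(u-\frac w2\Big)=\frac{(u-w)(u-w-1)}2\ge0. \tag{3}$$

Since $c\ge1$, inequalities (2) and (3) give $s\ge\sum_i(u_i-w/2)$. Therefore

$$r=\sum_it_i+s\ \ge\ \sum_i(n-u_i)+\sum_i\Big(u_i-\frac w2\Big)=\frac{kp}2.$$

For even $k$, Proposition SI-1.3 attains this bound. A decomposition with $r=kp/2$ has equality at every step. If $c\ge2$, this forces $|I_j|=2$ for each shared component. It also forces $u_i\in\{w,w+1\}$, so $s\ge kw/2=k(n-p/2)$. ∎

### SI-2.2. The maximal rank

Let $R(p,k)$ be the largest MCPCA rank of $k$ positive semidefinite $p\times p$ matrices.

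**Theorem SI-2.2.** *Let $p,k\ge2$. If $k$ is even, then $R(p,k)=kp/2$. If $k$ is odd, then*

$$\lceil kp/2\rceil\le R(p,k)\le(k+1)p/2-1,$$

*and the upper bound is attained when $k=3$ or $p\le3$.*

Three contexts require a different lower bound.

**Lemma SI-2.3.** *The MCPCA rank of $T=(S_1,S_2,S_3)$ is at least the number of positive eigenvalues of*

$$\mathcal L(T)=\begin{bmatrix}0&S_3&S_2\\S_3&0&S_1\\S_2&S_1&0\end{bmatrix}.$$

*Proof.* For $\mathbf b\in\mathbb R^3_{\ge0}$, the $3\times3$ matrix $\mathcal L(\mathbf b)$ has trace zero and determinant $2b_1b_2b_3\ge0$. If it had two positive eigenvalues, the third would be negative, and so would the determinant. It therefore has at most one.

A decomposition gives $\mathcal L(T)=\sum_j\mathcal L(\mathbf b_j)\otimes\mathbf a_j\mathbf a_j^{\mathsf T}$, where $\mathbf b_j=(b_{1j},b_{2j},b_{3j})$. Each summand has at most one positive eigenvalue, and the number of positive eigenvalues is subadditive. ∎

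*Proof of Theorem SI-2.2.* Theorem SI-2.1 with $n=p-1$ gives $R(p,k)\ge kp/2$. Proposition SI-1.3 gives the upper bounds. For odd $k$ and $p\le3$, the two bounds coincide.

For $k=3$, let $H=2\mathbf 1\mathbf 1^{\mathsf T}-I$, which has $p-1$ negative eigenvalues. Set

$$S_1=\operatorname{Diag}(100,100^2,\dots,100^p),\qquad(S_2)_{\alpha\beta}=\frac{H_{\alpha\beta}}{100^\alpha+100^\beta},\qquad S_3=I.$$

After rescaling $S_2$ to have unit diagonal, its off-diagonal entries lie between $0$ and $4\cdot10^{-|\alpha-\beta|}$. They sum to less than $8/9$ in each row, so $S_2$ is positive definite.

The leading $2p\times2p$ block of $\mathcal L(T)$ is invertible with $p$ positive eigenvalues. Its Schur complement is $-(S_1S_2+S_2S_1)=-H$, which has $p-1$. Lemma SI-2.3 gives $\operatorname{rank}_+(T)\ge2p-1$. ∎

For $p\ge4$ we have $2p-1>\lceil3p/2\rceil$. The next result therefore shows that the parity assumption in Theorem SI-2.1 cannot be removed by rounding up.

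**Proposition SI-2.4.** *For $k=3$ and $n=p-1\ge1$, a non-empty open set of data has MCPCA rank $2p-1$.*

*Proof.* Take the triple above and let $S=S_1+S_2+S_3$. Choose $t_i>0$ so that $S_i'=S_i-t_iS$ is positive semidefinite and singular. Then $\sum_iS_i'=(1-\sum_it_i)S$. This sum is non-zero, because $S_1$ and $S_3$ are not proportional, so $1-\sum_it_i>0$.

Thus $S$, and hence each $S_i$, is a non-negative combination of the $S'_l$. Components that fit the new triple also fit the old one, so the new triple has rank $2p-1$. Each $S_i'$ is the sample covariance matrix of $p$ points. Nearby data have the same rank, by Propositions SI-1.2 and SI-1.3. ∎

### SI-2.3. Direct sums

The bound in Lemma SI-2.3 is additive under direct sums of tuples. For odd $k\ge9$, no lower bound with this property can exceed $kp/2$, by the following result.

**Proposition SI-2.5.** *For odd $k\ge9$ and every $T$, the tuple $(S_1\otimes I_4,\dots,S_k\otimes I_4)$ has MCPCA rank at most $2kp$.*

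*Proof.* There are $18$ unit vectors in $\mathbb R^4$ that form nine orthonormal bases $\mathcal B_1,\dots,\mathcal B_9$, with each vector in exactly two bases [12]. For $i\le9$, write $S_i\otimes I_4=\sum_{\mathbf v\in\mathcal B_i}S_i\otimes\mathbf v\mathbf v^{\mathsf T}$. If $\mathbf v\in\mathcal B_i\cap\mathcal B_l$, its two terms are fitted by $p$ components $\mathbf a\otimes\mathbf v$, where the vectors $\mathbf a$ fit $(S_i,S_l)$. This uses $18p$ components. Pairing the other contexts uses $2(k-9)p$ more. ∎

In particular, the MCPCA rank is not additive. For $p=3$ and $k=9$, four copies of a tuple of rank $14$ have rank at most $54$.

## SI-3. Comparison to prior work

### SI-3.1. Signed loadings

Without the sign constraint, (1) is the unconstrained INDSCAL model [2]. Its rank is at most $D$ [3], and its typical ranks for $p=2,3$ are studied in [4]. The model has $r(p+k-1)$ parameters, as counted in [1]. So a tuple with a density almost surely satisfies

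$$\operatorname{rank}_+(T)\ge\frac{kD}{p+k-1}. \tag{4}$$

For $n\ge p$ and $k=o(p)$, this already gives $(1-o(1))kp/2$. It never exceeds $D$, and it does not apply to singular covariance matrices. Theorems SI-2.1 and SI-4.1 exceed it by a factor of about $1+k/p$.

### SI-3.2. Flags

Glaudo, Kravitz and Lowen [5] show that $k$ flags in $\mathbb R^p$ need $kp/2$ generating vectors in the worst case when $k$ is even, and $\lfloor5p/3\rfloor$ when $k=3$. Pairing and the use of half-dimensional subspaces both appear in their work. For even $p$ and $k$, these two arguments carry over to give $R(p,k)=kp/2$. They do not give the generic rank for $p/2<n<p$, where the column spaces intersect and the fit depends on the quadratic forms. For three contexts the two problems have different answers.

### SI-3.3. Commutators and inertia

Strassen's bound for three slices [6], and its counterpart for commuting extensions [7], use the rank of a commutator and cannot exceed $3p/2$. Lemma SI-2.3 replaces Strassen's skew-symmetric block pattern by a symmetric one, which is possible because the loadings are non-negative. Counting positive eigenvalues to obtain a lower bound is familiar from the Graham–Pollak theorem [9] and from normal completions [8]. Anticommutators of positive definite matrices are a case of the equation studied in [10]. Viewing a Kochen–Specker set as a perfect matching on an odd number of points, as in Proposition SI-2.5, follows [13].

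### SI-3.4. Approximation by polytopes

The lower bounds in [14, 15] concern cones that approximate the whole positive semidefinite cone. Our cone must contain only $k$ random points, and is chosen after they are seen. Our lower bounds use Maurey's sampling argument [16] and Warren's method [17]. Proposition SI-5.2 combines three known ideas: epsilon-nets for convex hulls [21], moment bounds on half-space depth [22], and the role of the Kullback–Leibler divergence in importance sampling [23].

## SI-4. Full-rank sample covariances

We show that pairing stays asymptotically optimal far beyond $n=p$.

**Theorem SI-4.1.** *For each $\varepsilon\in(0,\frac12)$ there is $\delta>0$ with the following property. Consider the Gaussian model with $k,p\ge2$, $n\ge p+1$ and $n\log(kp)\le\delta p^2$. With probability at least $1-\varepsilon$, every positive semidefinite tuple $\hat T=(\hat S_1,\dots,\hat S_k)$ with*

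$$\sum_{i=1}^k\big\|\Sigma_i^{-1/2}(\hat S_i-S_i)\Sigma_i^{-1/2}\big\|_F^2\le\delta\,\frac{kp^2}n \tag{5}$$

*has $\operatorname{rank}_+(\hat T)>(1-\varepsilon)kp/2$. In particular, this holds for $\hat T=T$.*

For comparison, the left side of (5) has mean $kp(p+1)/n$ when $\hat S_i=\Sigma_i$. If $n=p$, we can delete one variable and use Proposition SI-1.2. Hence $\operatorname{rank}_+(T)\ge(1-o(1))kp/2$ with probability tending to one whenever $n\ge p$ and $n\log(kp)=o(p^2)$.

The proof replaces each fitted matrix by an approximation that uses $o(p^2)$ loadings. The tuple is then close to a family with only $rp+o(kp^2)$ parameters, and we show that a random tuple is unlikely to lie near such a family.

### SI-4.1. Two volume estimates

We identify a symmetric matrix with its vector of upper triangular entries in $\mathbb R^D$. The Euclidean norm $\|\cdot\|$ of this vector is at most the Frobenius norm.

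**Lemma SI-4.2.** *If $p+1\le n\le p^2$, the density of $\sqrt n\,(W/n-I)$ is at most $e^{6D}$.*

*Proof.* In (M3) we have $\nu\ge0$. Maximizing over each eigenvalue bounds the numerator by $(2\nu/e)^{\nu p}$. From $\Gamma(x+1)\ge(x/e)^x$ we obtain $\Gamma(\nu+t+1)\ge(\nu/e)^\nu((\nu+t)/e)^t$. Hence

$$f\le\prod_{t>0}\Big(\frac e{\nu+t}\Big)^t.$$

Since $n=2\nu+p+1$, we have $n/(\nu+t)\le2+(p+1)/t\le e^{1+(p+1)/t}$. The factor indexed by $t$ is therefore at most $n^{-t}e^{2t+p+1}\le n^{-t}e^{2p}$. This gives $f\le e^{2p^2}n^{-p(p-1)/4}$. The change of variables multiplies the density by $n^{D/2}$, so the new density is at most $e^{2p^2}n^{p/2}\le e^{3p^2}\le e^{6D}$. ∎

**Lemma SI-4.3.** *Let $F:\mathbb R^d\to\mathbb R^M$ be a polynomial map of degree at most three, with $1\le d\le M$. Let $\rho\ge1$ and let $q$ be a positive integer. The set of $z$ with $\|z\|\le\rho\sqrt M$ and $\|z-F(x)\|\le\rho\sqrt M/q$ for some $x$ has volume at most $(C\rho^2)^Mq^{d-M}$.*

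*Proof.* A ball of radius $t\sqrt M$ in $\mathbb R^M$ has volume at most $(5t)^M$. The relevant points $F(x)$ have norm at most $2\rho\sqrt M$. The half-open unit lattice cubes that contain them lie in the ball of radius $3\rho\sqrt M$, so there are at most $(15\rho)^M$ such cubes.

Divide one cube into half-open cells of side $1/q$. The signs of $M(q+1)$ polynomials of degree at most three determine which of these cells, if any, contains $F(x)$. By (M1), the image of $F$ meets at most $(48eMq/d)^d\le(48e^2)^Mq^d$ of them.

Each $z$ in the statement is within $2\rho\sqrt M/q$ of the lowest corner of a cell counted in this way. A ball of that radius has volume at most $(10\rho/q)^M$. Multiplying the three bounds proves the lemma. ∎

### SI-4.2. The lower bound

*Proof of Theorem SI-4.1.* Put $M=kD$, so that $kp^2\le2M$. Let $K=4/\varepsilon$. Let $q$ be an integer depending only on $\varepsilon$, chosen below, and set

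$$\delta=\frac{\varepsilon}{4q^2},\qquad m=q^2n,\qquad r=\lfloor(1-\varepsilon)kp/2\rfloor.$$

Define $Z\in\mathbb R^M$ by $Z_i=\sqrt n\,(\Sigma_i^{-1/2}S_i\Sigma_i^{-1/2}-I)$. Its coordinates have mean zero and variance at most two. Hence $\|Z\|^2\le KM$ with probability at least $1-\varepsilon/2$.

Suppose this holds, and that some $\hat T$ satisfying (5) has a decomposition with components $\mathbf a_1,\dots,\mathbf a_r$. Define $\hat Z$ from $\hat T$ in the same way. Then $\|\hat Z-Z\|\le\sqrt M/q$, so $\|\hat Z\|^2\le4KM$. Let $P_i=\Sigma_i^{-1/2}\hat S_i\Sigma_i^{-1/2}$ and $\tau_i=\operatorname{tr}P_i$. We have $\tau_i\le p+\sqrt{p/n}\,\|\hat Z_i\|$, and so

$$\sum_i\tau_i^2\le2kp^2+2\|\hat Z\|^2\le12KM.$$

If $\tau_i>0$, then $P_i/\tau_i$ is a convex combination of matrices $\mathbf u\mathbf u^{\mathsf T}$, where each $\mathbf u$ is a unit vector parallel to some $\Sigma_i^{-1/2}\mathbf a_j$. The average of $m$ independent draws from this combination has mean squared Frobenius error at most $1/m$. So there are indices $J(i,l)\in[r]$ and real weights $y_{il}$ such that

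$$P_i'=\Sigma_i^{-1/2}\Big(\sum_{l=1}^my_{il}\,\mathbf a_{J(i,l)}\mathbf a_{J(i,l)}^{\mathsf T}\Big)\Sigma_i^{-1/2}\quad\text{satisfies}\quad\|P_i'-P_i\|_F^2\le\frac{\tau_i^2}m.$$

If $\tau_i=0$, take the weights to be zero.

For a fixed array $J$, the map $F_J(A,y)=\big(\sqrt n\,(P_i'-I)\big)_{i=1}^k$ is a non-random polynomial map of degree three in $d=rp+km$ variables. We have found a point with

$$\|F_J(A,y)-Z\|\le\frac{\sqrt{12KM}+\sqrt M}q\le\frac{5\sqrt{KM}}q.$$

The hypothesis gives $km\log(kp)\le q^2\delta kp^2\le\varepsilon M/2$. Hence there are $r^{km}\le e^M$ arrays $J$. Since $\log(kp)\ge1$ and $rp\le(1-\varepsilon)M$, we also have $d\le(1-\varepsilon/2)M$.

By Lemma SI-4.2 and independence, $Z$ has density at most $e^{6M}$. Apply Lemma SI-4.3 with $\rho=5\sqrt K$ to each $F_J$. The probability that $\|Z\|^2\le KM$ and such a $\hat T$ exists is at most

$$\big(25e^7CK\,q^{-\varepsilon/2}\big)^M.$$

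Choosing $q$ so that the quantity in parentheses is at most $\varepsilon/2$ completes the proof. ∎

## SI-5. Identical contexts

We now find the rank at all sample sizes when the contexts differ only through sampling noise.

**Theorem SI-5.1.** *Consider the Gaussian model with $\Sigma_1=\dots=\Sigma_k$. Let $p\to\infty$, with $2\le k\le p^{O(1)}$ and $n=n(p)\ge1$ arbitrary. Put*

$$r_*=\min\big\{kn,\ kp,\ p^2e^{p^2/(4n)}\big\}.$$

*For each $\varepsilon>0$, we have $p^{-\varepsilon}r_*\le\operatorname{rank}_+(T)\le p^\varepsilon r_*$ with probability tending to one.*

By Proposition SI-1.2, we may take $\Sigma_i=I$. Write $\lambda=p^2/(4n)$, and let $S^\circ=S-(\operatorname{tr}S/p)I$ be the traceless part of $S$.

### SI-5.1. Components chosen in advance

The Kullback–Leibler divergence of $\mathcal N(0,S)$ from $\mathcal N(0,I)$ is $\operatorname{KL}(S)=\frac12(\operatorname{tr}S-p-\log\det S)$.

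**Proposition SI-5.2.** *For each $L\ge0$, there is a set of at most $Cp^2(1+L)e^L$ vectors $\mathbf a_j$ such that every positive definite $S$ with $\operatorname{KL}(S)+8\|S-I\|_F\le L$ is a non-negative combination of the $\mathbf a_j\mathbf a_j^{\mathsf T}$.*

*Proof.* Take the points given by (M2) for $\mu=\mathcal N(0,I)$ and $\epsilon=e^{-L}/120$. Suppose $S$ satisfies the hypothesis but lies outside the cone generated by the $\mathbf a_j\mathbf a_j^{\mathsf T}$. By Farkas' lemma, there is a symmetric $Q$ with $\langle Q,S\rangle<0$ such that $H_Q$ contains no $\mathbf a_j$. We obtain a contradiction by showing that $\mu(H_Q)\ge\epsilon$.

Let $\mathbf a=S^{1/2}\mathbf z$, with $\mathbf z$ standard Gaussian, and put $\xi=\mathbf a^{\mathsf T}Q\mathbf a-\langle Q,S\rangle$. Then $\xi$ has the law of $\sum_\alpha\beta_\alpha(z_\alpha^2-1)$, with the $\beta_\alpha$ not all zero. Thus

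$$\mathbb E\xi^2=2\sum\beta_\alpha^2,\qquad\mathbb E\xi^4=48\sum\beta_\alpha^4+12\Big(\sum\beta_\alpha^2\Big)^2\le15(\mathbb E\xi^2)^2.$$

Hölder's inequality gives $(\mathbb E|\xi|)^2\ge(\mathbb E\xi^2)^3/\mathbb E\xi^4\ge\mathbb E\xi^2/15$. Since $\xi$ has mean zero, the Cauchy–Schwarz inequality gives $(\mathbb E|\xi|)^2\le4\,\mathbb E\xi^2\,\mathbb P(\xi<0)$. Therefore $\mathbb P(\mathbf a\in H_Q)\ge\mathbb P(\xi<0)\ge1/60$.

Let $\ell$ be the density of $\mathcal N(0,S)$ with respect to $\mu$. Then

$$\log\ell(\mathbf a)=\tfrac12\mathbf z^{\mathsf T}(S-I)\mathbf z-\tfrac12\log\det S$$

has mean $\operatorname{KL}(S)$ and variance $\frac12\|S-I\|_F^2$. By Chebyshev's inequality, it exceeds $L$ with probability at most $1/128$. Hence

$$\mu(H_Q)=\mathbb E\big[\mathbf 1_{H_Q}(\mathbf a)/\ell(\mathbf a)\big]\ge e^{-L}\Big(\frac1{60}-\frac1{128}\Big)\ge\epsilon.\qquad∎$$

### SI-5.2. Components must correlate with the noise

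**Lemma SI-5.3.** *Suppose $n/p\to\infty$ and $k\le p^{O(1)}$. With probability tending to one, all the matrices $S=S_i$ satisfy, uniformly in $i$,*

$$\|S-I\|_2\le C\sqrt{\frac pn},\qquad\|S-I\|_F^2=(1+o(1))\frac{p^2}n,\qquad\|S^\circ\|_F^2=(1+o(1))\frac{p^2}n. \tag{6}$$

*Proof.* The first bound is (M4). Write $nS=G^{\mathsf T}G$, where $G$ has columns $g_1,\dots,g_p$. Let $\Pi_\beta$ project onto the span of the columns before $g_\beta$. The variables $\|\Pi_\beta g_\beta\|^2$ are independent, with laws $\chi^2_{\beta-1}$.

When the first bound holds, the non-zero eigenvalues of $\sum_{\alpha<\beta}g_\alpha g_\alpha^{\mathsf T}$ are $(1+o(1))n$, since they are the eigenvalues of a principal submatrix of $nS$. Consequently,

$$\sum_{\alpha\ne\beta}S_{\alpha\beta}^2=(1+o(1))\frac2n\sum_\beta\|\Pi_\beta g_\beta\|^2=(1+o(1))\frac{p^2}n,$$

where the last step applies (M4) with $d=\binom p2$ and $t=p^{-1/2}$.

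Applying (M4) with $d=n$ and $t=p^{1/4}n^{-1/2}$ gives $\sum_\alpha(S_{\alpha\alpha}-1)^2\le p^{3/2}/n$. Also, $\|S^\circ\|_F^2$ lies between the off-diagonal sum and $\|S-I\|_F^2$. The failure probability is $O(pe^{-\sqrt p/8})$ per context, so a union bound finishes the proof. ∎

For unit vectors $\mathbf a_1,\dots,\mathbf a_r$ and a multiset $J$ of indices, define the traceless matrix

$$Y_J=\sum_{j\in J}\big(\mathbf a_j\mathbf a_j^{\mathsf T}-I/p\big).$$

**Lemma SI-5.4.** *Suppose $n/p\to\infty$. Let $m=\lceil n/\log^2p\rceil$ and fix $\delta>0$. For large $p$, if $S=\sum_jb_j\mathbf a_j\mathbf a_j^{\mathsf T}$ satisfies (6) and all $b_j\ge0$, then some multiset $J$ of size $m$ has*

$$\langle S,Y_J\rangle\ge(1-\delta)\frac{mp}n\qquad\text{and}\qquad\|Y_J\|_F^2\le(1+\delta)m.$$

*Proof.* Draw $m$ indices independently, with probabilities $b_j/\operatorname{tr}S$. Each summand of $Y_J$ has mean $S^\circ/\operatorname{tr}S$ and Frobenius norm at most one. By (6), $\operatorname{tr}S=(1+o(1))p$, and so

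$$\mathbb E\langle S,Y_J\rangle=\frac{m\|S^\circ\|_F^2}{\operatorname{tr}S}=(1+o(1))\frac{mp}n,\qquad\mathbb E\|Y_J\|_F^2\le m+\frac{m^2\|S^\circ\|_F^2}{(\operatorname{tr}S)^2}=(1+o(1))m.$$

The variable $\langle S,Y_J\rangle$ is a sum of independent terms $\mathbf a_j^{\mathsf T}S^\circ\mathbf a_j$, each at most $2C\sqrt{p/n}$ in absolute value. Its variance is $O(mp/n)$, and $mp/n\to\infty$. By Chebyshev's inequality, the first conclusion holds with probability $1-o(1)$. By Markov's inequality, the second holds with probability at least $\delta/(1+\delta)-o(1)$. Some draw satisfies both. ∎

### SI-5.3. The threshold

*Proof of Theorem SI-5.1.* Passing to subsequences, we may assume that $\lambda/\log p\to\gamma\in[0,\infty]$.

*Upper bound.* Separate eigendecompositions give $\operatorname{rank}_+(T)\le k\min(n,p)$. If $\gamma=\infty$, this equals $r_*$ for large $p$.

If $\gamma<\infty$, then $n/p\to\infty$ and Lemma SI-5.3 applies. Expanding the logarithm at the eigenvalues of $S_i$ gives

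$$\operatorname{KL}(S_i)=\big(\tfrac14+o(1)\big)\|S_i-I\|_F^2=(1+o(1))\lambda.$$

Proposition SI-5.2 therefore covers all contexts at once, with $L=(1+o(1))\lambda+O(\sqrt\lambda)=\lambda+o(\log p)$. Hence $\operatorname{rank}_+(T)\le p^{2+o(1)}e^\lambda$.

*Lower bound for $\gamma=\infty$.* Here $n\log(kp)=o(p^2)$. Theorem SI-2.1, Theorem SI-4.1 and the remark after it give $\operatorname{rank}_+(T)\ge(1-o(1))k\min(n,p/2)$.

*Lower bound for $\gamma=0$.* Here $n\ge p$ for large $p$, so $T$ has a density. By (4), $\operatorname{rank}_+(T)\ge\frac14\min(kp,p^2)$. This suffices, since $e^\lambda=p^{o(1)}$.

*Lower bound for $0<\gamma<\infty$.* Fix $0<\delta<1/9$, let $m=\lceil n/\log^2p\rceil$, and put

$$r=\Big\lfloor\min\Big\{me^{(1-9\delta)\lambda},\ \frac{km}{p\log p}\Big\}\Big\rfloor.$$

Since $m=p^{2-o(1)}$, we have $r\ge p^{-9\delta\gamma-o(1)}r_*$. As $\delta$ is arbitrary, it suffices to show that $\mathbb P(\operatorname{rank}_+(T)\le r)\to0$.

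Fix a set of at most $(3p^3)^p$ unit vectors that comes within distance $p^{-3}$ of every unit vector. Suppose that (6) holds for all contexts and that $T$ has a decomposition with $r$ components. Apply Lemma SI-5.4 in each context, and then round the components to the fixed set.

Rounding changes each $Y_J$ by at most $2mp^{-3}=o(1)$ in Frobenius norm. It changes $\langle S_i,Y_J\rangle$ by at most $2mp^{-3}\|S_i^\circ\|_F=o(mp/n)$. So, for the rounded components, every context $i$ has a multiset $J$ of size $m$ with

$$\langle S_i,Y_J\rangle\ge(1-2\delta)\frac{mp}n,\qquad\|Y_J\|_F^2\le(1+2\delta)m. \tag{7}$$

We bound the unconditional probability that such components exist. Fix a traceless symmetric $Y$ with $\|Y\|_F^2\le(1+2\delta)m$. Then $\|pY/n\|_2\le p\sqrt{2m}/n=O(1/\sqrt{\log p})$. The moment generating function of a Gaussian quadratic form gives

$$\log\mathbb E\exp\Big(\frac p2\langle S_i,Y\rangle\Big)=-\frac n2\log\det\Big(I-\frac pnY\Big)=(1+o(1))\,\lambda\|Y\|_F^2.$$

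By Markov's inequality, the first inequality in (7) holds for this $Y$ with probability at most

$$\exp\big(-2(1-2\delta)\lambda m+(1+2\delta+o(1))\lambda m\big)\le e^{-(1-7\delta)\lambda m}.$$

For large $p$, the number of multisets is at most $(e(1+r/m))^m\le e^{(1-8\delta)\lambda m}$. Thus, for a fixed list of rounded components, context $i$ satisfies (7) for some $J$ with probability at most $e^{-\delta\lambda m}$.

The contexts are independent, and there are at most $(3p^3)^{pr}\le e^{4km}$ lists of rounded components. Therefore

$$\mathbb P(\operatorname{rank}_+(T)\le r)\le o(1)+e^{km(4-\delta\lambda)}\longrightarrow0.\qquad∎$$
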